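# On Approximating Probabilistic Generating Circuits With Certified Tractable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic generating circuits (PGCs) owe their succinctness to negative weights, which also make it NP-hard to recognize whether a circuit encodes a probability distribution. Learning methods therefore use model families whose validity is guaranteed by construction or by a certificate. Here, we ask whether any such family, of any architecture, can approximate all valid PGCs. Consider a certified family whose generating polynomials can be evaluated in polynomial time. We show that, unless the polynomial hierarchy collapses, there are valid decomposable PGCs on $n$ variables, of nearly linear size, from which every polynomial-size member of the family has Rényi divergence above $n^{1-\delta}$. This holds for every $\delta>0$ and every order $\alpha>1$, whereas divergence $O(n)$ is trivial to achieve. Under a stronger assumption on Arthur–Merlin proofs, the same holds for every certified family with tractable marginals. The proof turns a good approximation into a refutation of a Boolean formula. For total variation and Kullback–Leibler divergence, our result requires inverse-polynomial error and an additional tail condition.

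## 1 INTRODUCTION

A family of probabilistic models is *tractable* if it supports exact marginal queries in polynomial time. To be useful in learning, the family should also be expressive, and the learner should be able to tell that its current hypothesis is a probability distribution at all. Decomposable *probabilistic circuits* (PCs) [Choi et al., 2020] meet the last requirement by using nonnegative weights, and *determinantal point processes* (DPPs) [Kulesza and Taskar, 2012] by using positive semidefinite kernels.

*Probabilistic generating circuits* (PGCs) [Zhang et al., 2021] contain both families and remain tractable. Their extra power comes from negative weights [Agarwal and Bläser, 2024, Broadrick et al., 2024]. Harviainen et al. [2023] found the price of this power: recognizing whether a PGC is *feasible*, that is, encodes a distribution, is NP-hard even for decomposable circuits. They proposed to restrict learning to compositions of small subcircuits that can be checked separately.

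Other ways to guarantee validity include squared circuits [Loconte et al., 2024] and sums of squares [Loconte et al., 2025, Wang and Van den Broeck, 2025]. Many such families have been separated from each other [Gonçalves and Zuidberg Dos Martires, 2026]. Each separation, however, concerns particular architectures, and leaves the hope that the next one will capture everything that negative weights can offer. In that case the hardness of recognition would be harmless.

For *exact* representation, a routine argument makes this unlikely. A valid model equal to a given circuit proves the circuit feasible, and equality of polynomials can be tested at a random point. But a learner only needs an approximation, and then the argument fails. The negative coefficients of an infeasible circuit can have exponentially small total weight, so being close to a distribution does not imply being one. The hardness result of Leland and Choi [2025] for approximate modeling does not apply either, since it uses targets whose own marginals are hard to compute.

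As our first contribution, we show that the obstacle survives very coarse approximation. Take any family whose members are efficiently recognizable, possibly with the help of a certificate, and whose generating polynomials can be evaluated efficiently. Unless the polynomial hierarchy collapses, there are feasible decomposable PGCs of size $n^{1+\delta}$ whose distributions $p$ satisfy $D_\alpha(q\|p)>n^{1-\delta}$ for all polynomial-size members $q$. Here $D_\alpha$ is the Rényi divergence of any order $\alpha>1$. Consequently, a polynomial-time learner that always returns a feasible PGC misses some targets by this much, whatever data it receives.

As a second contribution, we extend the bound to families that support only marginal queries. Such families can go beyond PGCs [Broadrick et al., 2025]. The extension assumes that unsatisfiability of 3-CNF formulas with $m$ clauses has no Arthur–Merlin proofs of complexity $2^{\tilde O(m^{2/3})}$.

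Since the models are arbitrary, we cannot use the low-rank decompositions on which lower bounds for particular architectures rest. We instead give a verifier that treats the model as a black box. The target is designed so that a model can remove its negative coefficients only by acquiring a faint correlation of high order. With the help of the PCP theorem, one random evaluation of the generating polynomial detects this correlation under a much larger approximation error. Two ingredients are borrowed. Composing a function with pointer gadgets comes from communication and extension complexity [Sherstov, 2011, Chan et al., 2016, Lee et al., 2015]. Placing shared random vectors at the two ends of each edge comes from trace estimation and join sketches [Hutchinson, 1989, Alon et al., 1999, Dobra et al., 2002].

Our proof needs $\alpha>1$. For total variation distance and Kullback–Leibler (KL) divergence, we only rule out inverse-polynomial error for models whose Rényi divergence is at most a small multiple of $n$. The unrestricted case remains open.

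## 2 PRELIMINARIES

This section fixes the terminology and states the two external results we need. The notation $\tilde O$ hides polylogarithmic factors.

### 2.1 REPRESENTATION

The *generating polynomial* of a function $p$ on $\{0,1\}^n$ is

$$g_p(z_1,\dots,z_n):=\sum_x p(x)\prod_{i:\,x_i=1}z_i .$$

A PGC computes such a polynomial from indeterminates and constants by weighted sums and products. Its *size* is its number of edges. It is *decomposable* if the inputs of each product node depend on disjoint sets of indeterminates, and *feasible* if $p$ is a probability distribution. We assume rational constants and polynomially bounded formal degree, counting constant leaves as having degree one. A PGC can then be evaluated in polynomial time.

We encode a categorical variable with domain $\Omega_v$ by $|\Omega_v|$ binary indicators, exactly one of which equals 1. If $q$ is supported on such encodings of $\prod_v\Omega_v$, then an evaluation point is a collection of functions $w_v\colon\Omega_v\to\mathbb R$, and

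$$g_q(w)=\mathbb E_{x\sim q}\prod_v w_v(x_v). \tag{1}$$

### 2.2 CERTIFICATION AND APPROXIMATION

**Definition 1.** A *certified family* is a set of strings, called *models*, that is recognizable in polynomial time. Each model specifies a number $n$, at most its length, and a probability distribution $q$ on $\{0,1\}^n$. The family has

- *tractable marginals* if the probability of any partial assignment can be computed exactly in polynomial time;
- *tractable polynomials* if $g_q$ can be evaluated exactly at any rational point in polynomial time.

The second property implies the first by interpolation [Harviainen et al., 2023]. A model may contain a certificate of its own validity. Thus, examples with tractable polynomials include not only decomposable PCs, DPPs, and sums of compatible squares, but also arbitrary PGCs accompanied by a proof of feasibility in any sound and efficiently checkable proof system.

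For $\alpha>1$, the *Rényi divergence* is

$$D_\alpha(q\|p):=\frac1{\alpha-1}\ln\sum_x q(x)^\alpha p(x)^{1-\alpha},$$

which is infinite if $q$ has mass outside the support of $p$. For example, $D_2=\ln(1+\chi^2)$. The divergence is nondecreasing in $\alpha$, tends to the KL divergence as $\alpha\to1$, and satisfies Pinsker's inequality $\|q-p\|_1^2\le 2D_\alpha(q\|p)$ [van Erven and Harremoës, 2014].

### 2.3 TOOLS

Throughout, $\varphi$ is a CNF formula with $m$ variables and $M$ clauses, each on three distinct variables. By padding, we assume $8\le M\le m$.

A *constraint graph* is a directed multigraph, possibly with loops but without isolated vertices, together with a label set $\Sigma$ and a relation $R_e\subseteq\Sigma^2$ for each edge. A labeling $\lambda$ of the vertices *satisfies* $e=(v,v')$ if $(\lambda(v),\lambda(v'))\in R_e$. The graph is *$\gamma$-unsatisfiable* if every labeling violates at least a fraction $\gamma$ of the edges.

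**Lemma 1.** *There are integer constants $1/\gamma$ and $\Delta$ such that $\varphi$ can be turned into a constraint graph of maximum degree at most $\Delta$ that is satisfiable if $\varphi$ is, and $\gamma$-unsatisfiable otherwise. This can be done in either of two regimes:*

*(I) in polynomial time, with $|\Sigma|=O(1)$;*

*(II) in time $2^{\tilde O(m^{2/3})}$, with $\log|\Sigma|=\tilde O(m^{2/3})$ and between $m^{2/3}$ and $\tilde O(m^{2/3})$ edges.*

*Proof.* The quasilinear PCP theorem [Ben-Sasson and Sudan, 2008, Dinur, 2007] gives, in polynomial time, a constraint graph with $\tilde O(m)$ edges, a constant label set, and a constant gap. Expander replacement [Papadimitriou and Yannakakis, 1991, Dinur, 2007] makes the degree of any constraint graph constant. It preserves the label set and satisfiability, and changes the number of edges and the gap by absolute constant factors. This proves (I), with $L=\tilde O(m)$ edges.

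For (II), let $k=\lceil L^{1/3}\rceil$. Merge the vertices into $k$ groups of size $O(L/k)$, labeled by tuples. For each ordered pair of groups, split the edges between them into as few bundles of at most $\lceil L/k^2\rceil$ edges as possible. Make each bundle one edge that enforces all its constraints. There are at most $2k^2$ bundles, and a labeling that violates $\gamma L$ original edges violates at least $\gamma k^2/2$ bundles. Finally, reduce the degree again, take disjoint copies if there are too few edges, and adjust $\gamma$. □

**Lemma 2** (Carbery and Wright [2001])**.** *There is a constant $C_0\ge1$ such that every real polynomial $P$ of degree at most three, in any number of independent variables uniform on $[-1,1]$, satisfies*

$$\mathbb E\,|P|^{-1/6}\le C_0\,(\mathbb E|P|)^{-1/6}.$$

This follows by integrating their inequality $\Pr(|P|\le y\,\mathbb E|P|)\le Cy^{1/3}$ for nonzero $P$. We read $0^{-1/6}$ as $\infty$.

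## 3 MODELS AS REFUTATIONS

We map $\varphi$ to a decomposable circuit that is feasible if $\varphi$ is unsatisfiable. We then give a verifier that accepts every good approximation of this circuit when $\varphi$ is unsatisfiable, and rejects *every* distribution when $\varphi$ is satisfiable. This section uses no complexity assumptions.

Fix an even integer $t\ge2$ and let $\alpha=t/(t-1)$. Hidden constants may depend on $t$.

### 3.1 THE TARGET CIRCUIT

Each variable of $\varphi$ will be represented by a product of signs on the edges of a graph. We want any three variables to involve only small connected pieces of the graph, which keeps the circuit small. In contrast, any large set of variables should involve nearly all edges.

Let $H$ be the graph from Lemma 1. Color its edges with $r$ colors, all used, so that no connected subgraph with at most four edges repeats a color. In regime I, greedy coloring gives $r=O(1)$. In regime II, give each edge its own color. Let $\rho$ be the largest fraction of edges sharing a color, so that $1\le\rho r=O(1)$ in both regimes. Set

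$$\beta:=\frac{\gamma}{4\rho r},\qquad b:=\Big\lceil\frac{8r}{\beta}\Big\rceil,\qquad K:=\Big\lceil\frac8\beta\Big(\log_2m+\frac m{br}\Big)\Big\rceil .$$

Let $G=(V,E)$ consist of $K$ disjoint copies of $H$. Note that $|V|\le2|E|$ and $b|E|\ge bKr\ge8m$. A *cell* is the set of edges of one color in one copy. Any set of at most $\beta Kr$ cells contains at most $\gamma|E|/4$ edges.

Let $\Gamma:=\mathbb F_2^b$. For each variable $j$ and each copy of $H$, independently choose a uniformly random cell of the copy and a uniformly random element of $\Gamma$. Let $\tau_j\colon E\to\Gamma$ take the chosen values on the chosen cells and vanish elsewhere. For a set $T$ of variables, put $\tau_T:=\sum_{j\in T}\tau_j$. An edge $e$ is *active* for $T$ if $\tau_T(e)\ne0$.

**Lemma 3.** *With probability at least $0.99$, every nonempty $T$ has an active edge, and every $T$ with $|T|\ge b$ has at most $\gamma|E|/4$ inactive edges.*

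*Proof.* Say that $T$ *touches* the cells chosen by its members. A fixed $T$ of size $b$ misses a fixed set of at least $\beta Kr/2$ cells with probability at most $e^{-b\beta K/2}$. There are at most $m^b2^{Kr}\le e^{b\beta K/4}$ such pairs. Hence, except with probability $e^{-b\beta K/4}$, every $T$ with $|T|\ge b$ leaves fewer than $\beta Kr/2$ cells untouched.

Given the chosen cells, the values of $\tau_T$ on the touched cells are independent and uniform. The probability that some $\tau_T$ vanishes on at least $\beta Kr/2$ touched cells is therefore at most

$$2^m\,2^{Kr}\,2^{-b\beta Kr/2}\le2^{-b\beta Kr/4}.$$

Outside these two events, both claims hold for $|T|\ge b$.

A smaller nonempty $T$ touches at least $K$ cells. Thus, some such $T$ has no active edge with probability at most $m^b2^{-bK}\le2^{-bK/2}$. As $b\beta K\ge64$, the three probabilities sum to less than $0.01$. □

For the rest of Section 3, assume that the conclusion of Lemma 3 holds. Put $\Lambda:=5\sqrt t\,|\Sigma||\Gamma|$, and let $\sigma$ be the largest integer power of two with

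$$9\,C_0^6\,|\Sigma|^2\Lambda\,\sigma\le2^{-50}. \tag{2}$$

Let $\eta:=\sigma^{4/\gamma}$, and let $F$ be the field with $\eta^{-t}$ elements. Since $|F|\ge|\Gamma|$, we can fix an $\mathbb F_2$-linear surjection $\pi\colon F\to\Gamma$. For $\tau\in\Gamma$ and $y\in F$, write $\chi_\tau(y):=(-1)^{\tau\cdot\pi(y)}$.

Each edge $e$ carries a polynomial $a_e$ over $F$ of degree less than $t$, held by its tail, and a point $i_e\in F$, held by its head. Everything held by a vertex $v$ forms one categorical variable $x_v\in\Omega_v$, where $|\Omega_v|\le d:=|F|^{t\Delta}$. Let $u$ be the uniform distribution on $\Omega:=\prod_v\Omega_v$. The number $N:=\sum_v|\Omega_v|$ of binary indicators satisfies

$$m\le|F||E|\le N\le2d|E|. \tag{3}$$

In regime I, $b$ and $d$ are bounded by constants, and $|E|$ is polynomial in $m$. In regime II, $K=O(\log m)$, while $b$, $|E|$, and $\log d$ are all $\tilde O(m^{2/3})$.

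Define the signs

$$s_T(x):=\prod_{e\in E}\chi_{\tau_T(e)}\big(a_e(i_e)\big),$$

and write $s_j:=s_{\{j\}}$, so that $s_T=\prod_{j\in T}s_j$. For a truth assignment $y\in\{\pm1\}^m$, let $\operatorname{viol}(y)$ be the number of clauses it violates, and let

$$f(y):=\frac{2\operatorname{viol}(y)-1}{M/4-1}=\sum_Tf_T\prod_{j\in T}y_j .$$

Here $f_\emptyset=1$, and at most $8M$ coefficients are nonzero, all with $|T|\le3$. If $y$ satisfies $\varphi$, then $f(y)\le-4/m$; otherwise $0<f(y)\le15$. This is a shifted and normalized version of the clause-counting function of Harviainen et al. [2023]. Our *target* is

$$p(x):=u(x)\,f\big(s_1(x),\dots,s_m(x)\big).$$

**Lemma 4.** *We have $\sum_xp(x)s_T(x)=f_T$ for all $T$. If $\varphi$ is unsatisfiable, then $p$ is a distribution with $0<p\le15u$ on $\Omega$. The polynomial $g_p$ has a decomposable PGC of size $O(m|V|d^4)$. In regime II, $p$ is also a linear combination of at most $8md^{6K}$ product distributions on $\Omega$.*

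*Proof.* Under $u$, the values $a_e(i_e)$ are independent and uniform. Every nonempty $T$ has an active edge, so $\mathbb E_us_T=0$. The functions $s_T$ are thus orthonormal, which gives the first claim. The second follows from $f_\emptyset=1$ and the bounds on $f$.

Let $|T|\le3$. The edges active for $T$ use at most three colors in each copy. Each connected component they form therefore has at most three edges and four vertices. The function $us_T$ factorizes over these components and the remaining single vertices. Writing each factor as a sum of at most $d^4$ monomials, and summing over $T$, gives the circuit.

In regime II, at most $3K$ edges are active for $T$. Summing over the values of their endpoints expresses $us_T$ as a linear combination of at most $d^{6K}$ product distributions. □

### 3.2 A RANDOM EVALUATION POINT

We would like to detect whether a distribution $q$ correlates with $s_T$ for some large $T$. There are exponentially many such sets, and the correlation may be exponentially small. Moreover, $s_T$ couples the two ends of each active edge, whereas Eq. (1) only allows products over vertices. We simulate the coupling by shared randomness, and arrange that it succeeds only on edges whose constraints are satisfied.

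For each edge $e$, draw independent numbers $\xi_{e,\tau}$ for $\tau\in\Gamma$, and $\zeta_{e,\ell,i}$ for $\ell\in\Sigma$ and $i\in F$, uniformly from $[-1,1]$. Define

$$A_{e,\ell}(a):=\eta\,\xi_{e,0}+\sum_{\tau\ne0}\xi_{e,\tau}\sum_{j\in F}\zeta_{e,\ell,j}\,\chi_\tau(a(j)),$$

$$B_{e,\ell'}(i):=\eta+\sum_{k:\,(k,\ell')\in R_e}\zeta_{e,k,i}\,,$$

$$w_v(x_v):=\sum_{\ell\in\Sigma}\ \prod_{e\text{ with tail }v}A_{e,\ell}(a_e)\prod_{e\text{ with head }v}B_{e,\ell}(i_e).$$

For a distribution $q$ on $\Omega$, let $Z:=g_q(w)$. Expanding Eq. (1) gives

$$Z=\sum_{\lambda\colon V\to\Sigma}\ \mathbb E_{x\sim q}\prod_{e=(v,v')}A_{e,\lambda(v)}(a_e)\,B_{e,\lambda(v')}(i_e). \tag{4}$$

We will compare $|Z|$ with the threshold $\theta:=\sigma^{3|E|}$. We first show that every violated edge damps its term of Eq. (4) by a factor of $\eta$.

**Lemma 5.** *If $\varphi$ is unsatisfiable and $D_\alpha(q\|p)\le|E|$, then $|Z|<\theta/2$ with probability at least $0.99$.*

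*Proof.* All function norms in this proof are taken with respect to uniform probability measures.

Consider first one edge and two labels $\ell,\ell'$, and drop the subscript $e$. Let $\mathcal K$ map a function $\psi(a,i)$ to the random variable

$$\mathcal K\psi:=\mathbb E_{a,i}\big[\psi(a,i)A_\ell(a)B_{\ell'}(i)\big].$$

We claim that

$$\|\mathcal K\psi\|_2\le\begin{cases}\Lambda\,\|\psi\|_\alpha,&\text{if }(\ell,\ell')\in R,\\ \Lambda\eta\,\|\psi\|_\alpha,&\text{otherwise.}\end{cases} \tag{5}$$

For $\tau\neq0$, the signs $\chi_\tau(a(j))$, $j\in F$, are unbiased and $t$-wise independent. Since $t$ is even, any linear combination of them has the same $t$th moment as under full independence. Khintchine's inequality thus gives $\|\sum_jc_j\chi_\tau(a(j))\|_t\le(t\sum_jc_j^2)^{1/2}$. For a function $h(a)$, take $c_j=\mathbb E_a[h(a)\chi_\tau(a(j))]$. Hölder's inequality with $1/\alpha+1/t=1$ then yields

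$$\sum_j\big(\mathbb E_a[h(a)\chi_\tau(a(j))]\big)^2\le t\,\|h\|_\alpha^2. \tag{6}$$

Assume $\|\psi\|_\alpha=1$, and put

$$\mu_i:=\frac{\mathbb E_a\psi(a,i)}{|F|},\qquad W^\tau_{ji}:=\frac{\mathbb E_a[\psi(a,i)\chi_\tau(a(j))]}{|F|}.$$

Then $\sum_i|\mu_i|\le1$ and $\sum_i|W^\tau_{ii}|\le1$. Applying Eq. (6) to $\mathbb E_i\psi(\cdot,i)$ gives $\sum_j(\sum_iW^\tau_{ji})^2\le t$. Applying it to each $\psi(\cdot,i)$ and using $\alpha\le2$ gives

$$\sum_{j,i}(W^\tau_{ji})^2\le\frac t{|F|^2}\Big(\sum_i\|\psi(\cdot,i)\|_\alpha^\alpha\Big)^{2/\alpha}=t\,|F|^{2/\alpha-2}=t\eta^2. \tag{7}$$

With $k$ ranging over the labels such that $(k,\ell')\in R$, we have

$$\begin{aligned}\mathcal K\psi={}&\eta^2\xi_0\sum_i\mu_i+\eta\,\xi_0\sum_{k,i}\zeta_{k,i}\mu_i+\eta\sum_{\tau\ne0}\xi_\tau\sum_j\zeta_{\ell,j}\sum_iW^\tau_{ji}\\&+\sum_{\tau\ne0}\xi_\tau\sum_k\sum_{j,i}\zeta_{\ell,j}\zeta_{k,i}W^\tau_{ji}.\end{aligned}$$

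The first three terms have 2-norms at most $\eta^2$, $\eta|\Sigma|$, and $\eta|\Gamma|\sqrt t$. In the fourth, fix $\tau$ and $k$. A product of two distinct variables $\zeta$ has mean zero and variance $1/9$, different products are orthogonal, and each occurs at most twice. By Eq. (7), the summands with $(\ell,j)\ne(k,i)$ together have 2-norm at most $\sqrt t\,\eta$. The other summands occur only for $k=\ell$, which requires $(\ell,\ell')\in R$, and their sum has absolute value at most $\sum_i|W^\tau_{ii}|\le1$. Adding up proves Eq. (5).

These bounds multiply over the edges. Indeed, let $\mathcal K_1$ and $\mathcal K_2$ have norms $c_1$ and $c_2$ from $L^\alpha$ to $L^2$, with input variables $x_1,x_2$ and independent randomness $\omega_1,\omega_2$. By Minkowski's integral inequality, which applies since $\alpha\le2$,

$$\begin{aligned}\|(\mathcal K_1\otimes\mathcal K_2)\psi\|_2&\le c_1\big\|\,\|\mathcal K_2\psi\|_{L^\alpha(x_1)}\big\|_{L^2(\omega_2)}\\&\le c_1\big\|\,\|\mathcal K_2\psi\|_{L^2(\omega_2)}\big\|_{L^\alpha(x_1)}\le c_1c_2\|\psi\|_\alpha .\end{aligned}$$

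Induction extends this to any number of factors.

The distribution $u$ is a product over the edges, so each term of Eq. (4) is such a tensor product applied to $q/u$. From $p\le15u$ we get

$$\|q/u\|_\alpha^\alpha\le\big(15\exp D_\alpha(q\|p)\big)^{\alpha-1},$$

and hence $\|q/u\|_\alpha\le15\cdot3^{|E|}$. There are at most $|\Sigma|^{2|E|}$ labelings, and each violates at least $\gamma|E|$ edges. Using $\eta^\gamma=\sigma^4$ and Eq. (2),

$$\|Z\|_2\le15\,\big(3|\Sigma|^2\Lambda\,\sigma^4\big)^{|E|}\le15\cdot2^{-50}\,\theta .$$

Markov's inequality completes the proof. □

When $\varphi$ is satisfiable, some labeling escapes the damping. The next lemma shows that its contribution is unlikely to be cancelled, however $q$ is chosen.

**Lemma 6.** *Suppose $\varphi$ is satisfiable, $q$ is a distribution on $\Omega$, and $|\mathbb E_qs_T|\ge2^{-m}/m$ for some $T$ with $|T|\ge b$. Then $|Z|>2\theta$ with probability at least $0.99$.*

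*Proof.* The variables $\xi$ and $\zeta$ have mean zero and variance $1/3$. Thus,

$$\mathbb E\big[A_{e,\ell}(a)B_{e,\ell'}(i)\,\xi_{e,\tau}\big]=\begin{cases}\eta^2/3,&\text{if }\tau=0,\\ \chi_\tau(a(i))/9,&\text{if }\tau\ne0\text{ and }(\ell,\ell')\in R_e,\\0,&\text{otherwise.}\end{cases}$$

Let $I\le\gamma|E|/4$ be the number of edges inactive for $T$, and let $\nu\ge1$ be the number of labelings that satisfy all active edges. By Eq. (4) and independence,

$$Y:=\mathbb E\Big[Z\prod_e\xi_{e,\tau_T(e)}\Big]=\nu\,\Big(\frac{\eta^2}3\Big)^{I}\,9^{I-|E|}\;\mathbb E_qs_T .$$

Since $\eta^{2I}\ge\sigma^{2|E|}$ and $m2^m\le2^{b|E|}=|\Gamma|^{|E|}$, we obtain

$$|Y|\ge\Big(\frac{\sigma^2}{9|\Gamma|}\Big)^{|E|}.$$

Number the edges $1,\dots,|E|$, and let $\mathbb E_e$ average over the random numbers of edge $e$. Put $Z_0:=Z$ and $Z_e:=\mathbb E_e[Z_{e-1}\,\xi_{e,\tau_T(e)}]$, so that $Z_{|E|}=Y$. With the later edges fixed, $Z_{e-1}$ is a polynomial of degree at most three in the numbers of edge $e$. By Lemma 2 and $|\xi_{e,\tau}|\le1$,

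$$\mathbb E_e|Z_{e-1}|^{-1/6}\le C_0\,(\mathbb E_e|Z_{e-1}|)^{-1/6}\le C_0\,|Z_e|^{-1/6}.$$

Consequently, $\mathbb E|Z|^{-1/6}\le C_0^{|E|}|Y|^{-1/6}$. Markov's inequality and Eq. (2) give

$$\Pr(|Z|\le2\theta)\le\Big(2\big(9C_0^6|\Gamma|\sigma\big)^{|E|}\Big)^{1/6}\le2^{-49/6}<0.01. \qquad\square$$

### 3.3 THE VERIFIER

Algorithm 1 checks the correlations of low order by sampling, and leaves the others to the random evaluation. Let $\varepsilon:=m^{-b-1}$.

> **Algorithm 1:** Checking a model as a refutation
>
> **Input:** The construction for $\varphi$; query access to a distribution $q$ on $\{0,1\}^N$.
>
> **Output:** Accept or reject.
>
> 1. Reject unless, for each $v$, exactly one indicator of $x_v$ equals 1 with probability one.
> 2. Using samples from $q$, estimate $\mathbb E_qs_T$ for all $|T|<b$, so that with probability at least $0.99$ all errors are at most $\varepsilon$. Reject if some estimate differs from $f_T$ by more than $2\varepsilon$.
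> 3. Draw $w$ and compute $Z=g_q(w)$ within error $\theta/2$. Accept if the result has absolute value at most $\theta$, and reject otherwise.

**Theorem 7.** *Algorithm 1 has the following properties.*

*(a) If $\varphi$ is unsatisfiable, $\|q-p\|_1\le\varepsilon$, and $D_\alpha(q\|p)\le|E|$, it accepts with probability at least $0.98$.*

*(b) If $\varphi$ is satisfiable, it rejects every distribution $q$ with probability at least $0.99$.*

*(c) In regime I, it runs in polynomial time, using marginal queries and one evaluation of $g_q$. In regime II, it runs in time $2^{\tilde O(m^{2/3})}$, using marginal queries only.*

*Proof.* For (a), finite divergence implies that $q$ is supported on $\Omega$, so step 1 passes. By Lemma 4, $|\mathbb E_qs_T-f_T|\le\varepsilon$ for all $T$, so step 2 passes with probability at least $0.99$. So does step 3, by Lemma 5.

For (b), we may assume that $q$ is supported on $\Omega$ and that $|\mathbb E_qs_T-f_T|\le3\varepsilon$ whenever $|T|<b$. Otherwise one of the first two steps rejects with the required probability. Let $y$ satisfy $\varphi$, and write $y_T:=\prod_{j\in T}y_j$. Because $q$ is nonnegative,

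$$0\le\mathbb E_q\prod_{j=1}^m(1+y_js_j)=\sum_Ty_T\,\mathbb E_qs_T .$$

There are at most $m^b$ sets with $|T|<b$, and they include all sets with $f_T\ne0$. Their contribution is at most $f(y)+3\varepsilon m^b\le-1/m$. The larger sets must compensate, so one of them has $|\mathbb E_qs_T|\ge2^{-m}/m$. By Lemma 6, step 3 rejects with probability at least $0.99$.

For (c), step 1 takes $N$ marginal queries. Marginals also allow sampling one variable at a time, so step 2 takes time polynomial in $N$ and $1/\varepsilon$. In step 3, each $w_v(x_v)$ is bounded by $d^{O(1)}$, and so is its Lipschitz constant as a function of the random numbers. It therefore suffices to keep $J=O(|E|\log d)$ bits of these numbers and of each $w_v(x_v)$. This settles regime I.

In regime II, write each rounded $w_v$ as a linear combination of $O(J)$ indicator functions of subsets of $\Omega_v$, one for each sign and binary digit. Eq. (1) becomes a linear combination of $O(J)^{|V|}$ probabilities of the form $\Pr(x_v\in U_v\text{ for all }v)$. Each is one marginal query, which sets the indicators outside the sets $U_v$ to zero. Since $J$ is polynomial in $m$ and $|V|=\tilde O(m^{2/3})$, the bound follows. □

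**Remark 1.** *Part (b) makes no assumption on the divergence of $q$. This matters because $D_\alpha$ can be dominated by rare outcomes that the verifier never samples.*

## 4 LIMITS OF APPROXIMATION AND LEARNING

We now let a prover supply the model. Membership in a certified family guarantees the one property that Algorithm 1 cannot check, namely nonnegativity. Recall that polynomial-time Arthur–Merlin protocols with a constant number of rounds define the class AM [Babai and Moran, 1988], and that $\mathrm{coNP}\subseteq\mathrm{AM}$ collapses the polynomial hierarchy to its second level [Boppana et al., 1987].

### 4.1 FAMILIES WITH TRACTABLE POLYNOMIALS

Theorem 7 asks for an accurate model. To obtain one from a poor model, we take many independent copies of the target and condition on a suitable prefix.

**Theorem 8.** *Assume $\mathrm{coNP}\not\subseteq\mathrm{AM}$. Let $\mathcal M$ be a certified family with tractable polynomials, and let $\alpha>1$ and $c>0$.*

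*(a) For every $\delta\in(0,1)$ and infinitely many $n$, there is a distribution $\bar p$ on $\{0,1\}^n$ with a decomposable PGC of size at most $n^{1+\delta}$ such that every $n$-variable model $\bar q$ in $\mathcal M$ of length at most $n^c$ satisfies*

$$D_\alpha(\bar q\|\bar p)>n^{1-\delta}.$$

*(b) There are constants $C,\kappa>0$, depending only on $\alpha$, with the following property. For infinitely many $n$, there is a distribution $\bar p$ on $\{0,1\}^n$ with a decomposable PGC of size at most $n^3$ such that every $n$-variable model $\bar q$ in $\mathcal M$ of length at most $n^c$ satisfies*

$$\|\bar q-\bar p\|_1>n^{-C}\quad\text{or}\quad D_\alpha(\bar q\|\bar p)>\kappa n.$$

*Proof.* By monotonicity in $\alpha$, we may assume $\alpha=t/(t-1)$ for an even $t$. Suppose that (a) fails for some $\delta$. Then, for all large $n$, every target of the stated size has a model of length at most $n^c$ and divergence at most $n^{1-\delta}$. We give a protocol for the unsatisfiability of $\varphi$, using regime I.

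Arthur draws and announces $\tau_1,\dots,\tau_m$, which determine $p$. Let $S\ge N$ be a polynomial bound on the size of its circuit, and set

$$k:=\big\lceil(2S/\varepsilon^2)^{1/\delta}\big\rceil,\qquad n:=kN.$$

Merlin sends a model $\bar q$ of length at most $n^c$ on $k$ blocks of $N$ variables, an index $i\le k$, and values for the first $i-1$ blocks. Arthur checks that the model belongs to $\mathcal M$ and that these values have positive probability. He then runs Algorithm 1 on the conditional distribution $q$ of block $i$.

The marginals of $q$ are ratios of marginals of $\bar q$. To evaluate $g_q(w)$, substitute into $g_{\bar q}$ the point $w$ for block $i$, and 1 for all later variables. In the earlier blocks, substitute a common indeterminate for the variables fixed to 1, and 0 for the others. If $h$ variables are fixed to 1, the coefficient of degree $h$ is $g_q(w)$ times the probability of the prefix. Arthur finds it by interpolation. The protocol thus runs in polynomial time.

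If $\varphi$ is satisfiable, then $q$ is a distribution whenever Arthur's initial checks pass. By Lemma 3 and Theorem 7(b), he accepts with probability at most $0.02$.

Suppose $\varphi$ is unsatisfiable and the conclusion of Lemma 3 holds. The product $\bar p:=p^{\otimes k}$ has a feasible decomposable PGC of size at most $2kS\le n^{1+\delta}$. Merlin can therefore choose $\bar q$ with

$$D_\alpha(\bar q\|\bar p)\le n^{1-\delta}\le k\varepsilon^2/2.$$

Writing $x^1,\dots,x^k$ for the blocks, we have

$$\exp\big((\alpha-1)D_\alpha(\bar q\|\bar p)\big)=\sum_{x:\,\bar q(x)>0}\ \prod_{i=1}^k\bar q(x^i\mid x^{<i})^\alpha\,p(x^i)^{1-\alpha}.$$

If every conditional distribution here had divergence above $\varepsilon^2/2$ from $p$, summing out $x^k,\dots,x^1$ in turn would give $D_\alpha(\bar q\|\bar p)>k\varepsilon^2/2$. Hence Merlin can choose the index and prefix so that $D_\alpha(q\|p)\le\varepsilon^2/2$. Pinsker's inequality gives $\|q-p\|_1\le\varepsilon$, and Theorem 7(a) applies. Overall, Arthur accepts with probability at least $0.97$. Thus $\mathrm{coNP}\subseteq\mathrm{AM}$, a contradiction.

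For (b), use the same protocol with $k=1$ and $n=N$. The circuit has size $O(n^2)$. Since $b$ and $d$ are bounded in regime I, we can fix constants $C\ge b+1$ and $\kappa\le1/(2d)$. By Eq. (3), $n^{-C}\le\varepsilon$ and $\kappa n\le|E|$. A model violating both inequalities in (b) therefore meets the conditions of Theorem 7(a). □

**Remark 2.** *The bound in (a) is nearly the largest possible, since a point mass at a mode of $\bar p$ has divergence at most $n\ln2$. Some complexity assumption is also necessary: if $\mathrm{NP}=\mathrm{coNP}$, the feasible decomposable PGCs themselves have short certificates.*

By Pinsker's inequality, part (b) also applies to models with inverse-polynomial KL error in either direction. A model of length at most $n^c$ with KL error at most $n^{-2C}/2$ must overestimate the probability of some outcome by a factor above $e^{\kappa n}$. Note also that the targets have zeros only because of the indicator encoding. As distributions of categorical variables with bounded domains, they have full support.

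### 4.2 FAMILIES WITH TRACTABLE MARGINALS

Regime II uses fewer variables with larger domains, so that marginal queries can replace the evaluation of the polynomial. It also yields simpler targets. Call a linear combination of product distributions of categorical variables a *signed mixture*.

**Theorem 9.** *Assume that unsatisfiability of 3-CNF formulas with $m$ clauses has no constant-round Arthur–Merlin protocol running in time $2^{\tilde O(m^{2/3})}$. Then the conclusion of Theorem 8(a) holds for every certified family with tractable marginals. Moreover, $\bar p$ can be taken to be a product of independent copies of one signed mixture.*

*Proof.* Suppose the conclusion fails, and run the protocol of Theorem 8(a) in regime II. By Lemma 4, $p$ is a signed mixture with a decomposable circuit of size $S=O(md^{6K}N)$. Both $S$ and $1/\varepsilon$ are $2^{\tilde O(m^{2/3})}$, and hence so are $n$ and the length of Merlin's message. By Theorem 7(c), Arthur needs $2^{\tilde O(m^{2/3})}$ steps and marginals of $q$. Each of these is a ratio of two marginals of $\bar q$, computable in time polynomial in $n$. The acceptance probabilities are as before, contradicting the assumption. □

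The assumption is compatible with the recent refutation of the exponential time hypothesis, which gives running time $2^{O(m/\sqrt{\log m})}$ for these formulas [OpenAI, 2026].

### 4.3 LEARNING

Call a randomized polynomial-time algorithm a *safe learner* if it outputs a feasible PGC on every input and for every outcome of its random choices. The input may contain data, a circuit structure, an initial solution, or any other hint. Local search with exact feasibility checks, as sketched by Harviainen et al. [2023], is a safe learner whenever it runs in polynomial time.

**Corollary 10.** *Assume $\mathrm{coNP}\not\subseteq\mathrm{AM}$. Fix a safe learner, $\alpha>1$, $\delta\in(0,1)$, and $c>0$. For infinitely many $n$, there is a distribution $\bar p$ on $\{0,1\}^n$ with a decomposable PGC of size at most $n^{1+\delta}$ such that no input of length at most $n^c$ ever makes the learner return a distribution $\bar q$ with $D_\alpha(\bar q\|\bar p)\le n^{1-\delta}$.*

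*Proof.* Let a model consist of an input and a string of random bits, padded to the running time. It specifies the distribution that the learner returns. These models form a certified family with tractable polynomials, so Theorem 8(a) applies with a larger exponent $c$. □

In particular, the learner fails even when the hint is the target circuit itself. Under the same assumption, no polynomial-time procedure can map every decomposable circuit to a feasible one while moving the already feasible ones by at most $n^{1-\delta}$ in $D_\alpha$.

## 5 CONCLUDING REMARKS

We studied three demands on a model family: efficient exact inference, efficiently certifiable validity, and the ability to approximate all feasible PGCs. Under the stated complexity assumptions, and with error measured in any Rényi divergence of order above one, no family meets all three. The hardness of recognizing feasible PGCs thus implies a loss of expressiveness that no choice of architecture avoids.

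Any two of the demands can be met. Feasible PGCs give up certification, and PCs with nonnegative weights give up expressiveness. One can also give up general marginals. Given any decomposable circuit, generate the variables in a fixed order using the conditional probabilities it computes, and replace a value by $1/2$ if it is undefined or lies outside $[0,1]$. The result is always a distribution with efficient likelihoods and sampling, and it agrees with the circuit whenever the circuit is feasible.

The main remaining question is whether Theorem 8(a) holds for the KL divergence, in either direction. Our damping factor in Eq. (7) is $|F|^{-(1-1/\alpha)}$, which becomes trivial at $\alpha=1$. A model may then put a little mass on a few outcomes, and these can dominate the random evaluation. We suspect that handling such models will require looking inside the circuit rather than querying it.
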